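# On Semidefinite Relaxations of Solution-Free Sets and Ruzsa's Genus Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the largest subset of $\{1,\dots,n\}$ with no nontrivial solution to a system of translation-invariant linear equations is a 0-1 integer program. We determine the order of magnitude of its Lasserre relaxations for every such system. If there are $k$ variables, each fixed level $d\ge k/2$ has value $\Theta(n^\gamma)$, where $\gamma$ is an explicit rational number independent of $d$. For a single equation, $1/\gamma$ is Ruzsa's genus. Hence no fixed level, and no fixed number of rounds of semidefinite matrix cuts, improves Ruzsa's counting bound by more than a constant factor.

Over a fixed finite field, we characterize the density theorems provable at a fixed level. For any finite family of forbidden affine configurations with at most $k$ points, either repeated use of the Cauchy–Schwarz inequality gives a power saving at level $2k$, or every fixed level allows positive density. We also show that no fixed level improves the order $n^{1+1/k}$ of the Moore bound for graphs of girth greater than $2k$. All three lower bounds come from one construction.

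## 1 Introduction

Many extremal problems ask for the largest member of a family $\mathcal I$ of subsets of a finite set $V$, where $\mathcal I$ is closed under taking subsets. We call the members of $\mathcal I$ *independent*, and all other sets *dependent*. The problem is to maximize $\sum_i x_i$ over the 0-1 vectors in

$$P=\Big\{x\in[0,1]^V \;\Big|\; \sum_{i\in D}x_i\le |D|-1 \text{ for every minimal dependent set } D\Big\}. \tag{1.1}$$

Upper bounds can be obtained by iterating the semidefinite operator $N_+$ of Lovász and Schrijver (1991), or from the stronger hierarchy of Lasserre (2001). We write $\vartheta_d(\mathcal I)$ for the value of level $d$ of this hierarchy, defined in Section 2. No sum-of-squares proof of degree $2d$ can establish a bound below $\vartheta_d(\mathcal I)$.

Dash (2001, Sections 6.2.3 and 6.3) tried this approach on the problem of Erdős and Turán about subsets of $[n]=\{1,\dots,n\}$ without three-term progressions. He found that one round of $N_+$ cannot give a bound below $n/2$. His experiment suggests a general question: what can semidefinite relaxations prove about sets that avoid linear patterns?

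### 1.1 Overview of results

**Systems of equations**

An *invariant system* has the form

$$a_1x_1+\dots+a_kx_k=0,$$

where the vectors $a_i\in\mathbb Z^r$ are not all zero and have sum zero. A solution is *trivial* if $\sum_{i:\,x_i=z}a_i=0$ for every integer $z$. Fix a nonempty finite list of invariant systems, each in at most $k$ variables. Let $\mathcal S_n$ consist of the subsets of $[n]$ that contain no nontrivial solution to any of them.

Partition the variables of one of the systems into blocks, add the coefficients within each block, and delete the sums that are zero. The resulting list of vectors, in any order, is a *contraction*. A nonempty list $v=(v_1,\dots,v_l)$ is a *half* if $(v_1,\dots,v_l,-v_1,\dots,-v_l)$ is a contraction. Halves of length one always exist. Define

$$\gamma=\min\Big\{\frac{\operatorname{rank}(v_1,\dots,v_l)}{l}\;\Big|\;(v_1,\dots,v_l)\text{ is a half}\Big\}.$$

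**Theorem 1.1** *There is a constant $C$, depending only on the list of systems, such that for all $n\ge1$ and all $d\ge k/2$,*

$$\exp(-Cd^{4k})\,n^{\gamma}\;\le\;\vartheta_d(\mathcal S_n)\;\le\;C\,n^{\gamma}.$$

Thus the order of magnitude is already reached at level $\lceil k/2\rceil$. The exponent remains $\gamma$ as long as $d=o((\log n)^{1/(4k)})$.

For one equation with nonzero coefficients, the *genus* $m$ is the largest number of blocks in a partition of the coefficients into blocks with sum zero. Splitting one coefficient off each block gives a half of length $m$. Conversely, a half of length $l$ gives such a partition with at least $l$ blocks. Hence $\gamma=1/m$.

Ruzsa (1993) proved that solution-free sets have size $O(n^{1/m})$, and asked whether the exponent is always correct. It is undetermined even for some equations in four variables; see Hametner and Solymosi (2026). Theorem 1.1 shows that Ruzsa's exponent is correct for the relaxations, for every equation. A smaller exponent cannot be proved by sums of squares of bounded degree.

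The theorem also places some known results beyond every fixed level. Conlon, Fox, Sudakov and Zhao (2021) proved the bound $o(\sqrt n)$ for the genus-two equation $x_1+x_2+2x_3=x_4+3x_5$, whereas every fixed level gives $\Omega(\sqrt n)$. For progressions of any fixed length, all halves have length one, because a nonconstant progression has no repeated term. So $\gamma=1$ for the problem considered by Dash, and for Szemerédi's theorem in general.

**Density theorems over finite fields**

Over a finite field we can treat arbitrary patterns, including those in which the points are required to be distinct. A *configuration* is a finite set of points in an affine space over $\mathbb F_q$, taken up to affine equivalence. A *double* of a configuration is obtained by gluing two copies of it freely along a subspace; the precise definition is in Section 5. Doubling describes one application of the Cauchy–Schwarz inequality.

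Let $\mathcal D_k$ be the smallest class that contains the one-point configuration and contains every subset, with at most $k$ points, of a double of one of its members. This class is finite and can be computed.

**Theorem 1.2** *Fix $q$ and a finite family $\mathcal F$ of nonempty configurations with at most $k$ points each. Let $\mathcal A_n$ consist of the subsets of $\mathbb F_q^n$ that contain no member of $\mathcal F$. There are constants $C,\varepsilon>0$, depending only on $q$ and $k$, for which the following hold for all $n$.*

*(i) If some member of $\mathcal F$ lies in $\mathcal D_k$, then $\vartheta_{2k}(\mathcal A_n)\le Cq^{(1-\varepsilon)n}$.*

*(ii) Otherwise, $\vartheta_d(\mathcal A_n)\ge\exp(-Cd^{4k})\,q^n$ for every $d\ge1$.*

In this setting, then, a density theorem has a sum-of-squares proof of bounded degree exactly when it follows by repeated doubling.

**Graphs of large girth**

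Let $\mathcal G_n$ consist of the edge sets in $K_n$ with no cycle of length at most $2k$. The Moore bound says that such sets have $O(n^{1+1/k})$ edges. Erdős conjectured that this order is attained, and the classical constructions confirm it for $k=2,3,5$.

**Theorem 1.3** *For every $k\ge2$ there is a constant $C$ such that $\vartheta_d(\mathcal G_n)\ge\exp(-Cd^{8k})\,n^{1+1/k}$ for all $n\ge2$ and $d\ge1$.*

The same lower bound holds if only cycles of length $2k$ are forbidden.

By Lemma 2.2, all these lower bounds apply to $t$ rounds of $N_+$, with $d=t+k$ (or $d=t+2k$ for graphs). They concern the relaxations, and do not produce large solution-free sets or dense graphs of large girth.

### 1.2 Related work

Lovász (2000) derived Roth's discrepancy theorem by semidefinite programming. Castro-Silva, de Oliveira Filho, Slot and Vallentin (2023) applied a hypergraph theta body to extremal problems.

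The standard lower bounds for the Lasserre hierarchy, due to Grigoriev (2001) and Schoenebeck (2008), use sparse expanding systems of parity constraints. Potechin (2019) obtained lower bounds for highly symmetric problems. Closest in spirit to our results is the work of Blekherman, Raymond, Singh and Thomas (2020, 2022), who found graph density inequalities that sums of squares cannot prove, even approximately.

Our upper bounds are familiar counting arguments written as sums of squares. The one in Theorem 1.1 is Ruzsa's, and repeated doubling appears, for example, in Conlon and Lee (2017). For the lower bounds we use the random algebraic method of Bukh (2015), Bukh and Conlon (2018) and Conlon (2019) to obtain structures with a bounded number of coincidences at each place. The new step is Theorem 3.1, which removes all remaining forbidden patterns in the relaxation and loses only a constant factor.

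### 1.3 Organization

Section 2 collects standard facts. Section 3 contains the main construction. We apply it to systems of equations in Section 4, to finite fields in Section 5, and to graphs in Section 6. Section 7 lists some questions.

## 2 Preliminaries

We write $A\succeq B$ if $A-B$ is positive semidefinite. Entrywise products of positive semidefinite matrices are positive semidefinite (Schur's theorem; see Horn and Johnson 1985). Hence so is the entrywise exponential of a positive semidefinite matrix.

### 2.1 The Lasserre hierarchy

A *pseudo-distribution of level $d$* for $\mathcal I$ is a real function $y$ on the subsets of $V$ of size at most $2d$ such that

$$y(\emptyset)=1,\qquad y(U)=0\ \text{ for } U\notin\mathcal I,\qquad \big(y(S\cup T)\big)_{|S|,|T|\le d}\succeq0 .$$

The number $\vartheta_d(\mathcal I)$ is the maximum of $\sum_i y(\{i\})$ over all such $y$. Passing to a subfamily of $\mathcal I$ cannot increase it. In particular, for lower bounds we may restrict the ground set and extend $y$ by zero.

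Let $\tilde E$ be the linear functional on polynomials of degree at most $2d$ that sends a monomial with support $U$ to $y(U)$. Then $\tilde EF^2\ge0$ whenever $\deg F\le d$. Put $X=\sum_i x_i$ and $x^U=\prod_{i\in U}x_i$.

**Lemma 2.1** *For a pseudo-distribution of level $d$:*

*(i) $0\le y(U)\le y(U')\le1$ if $U'\subseteq U$ and $|U|\le d$;*

*(ii) $(\tilde EF)^2\le\tilde EF^2$ if $\deg F\le d$;*

*(iii) $(\tilde EX)^l\le\tilde EX^l$ if $1\le l\le d$.*

**Proof:** For (i), apply $\tilde E$ to the squares of $x^U$, $x^{U'}-x^U$ and $1-x^{U'}$. For (ii), apply it to $(F-\tilde EF)^2$. For (iii), put $c=\tilde EX\ge0$ and use the identity

$$X^l-lc^{l-1}X+(l-1)c^l=(X-c)^2\sum_{j=0}^{l-2}(l-1-j)\,c^{l-2-j}X^j .$$

Each $X^j$ is a sum of monomials $M$, and $\tilde E[M(X-c)^2]=\tilde E[(M(X-c))^2]\ge0$. □

### 2.2 Matrix cuts

A vector $x$ lies in $N_+(P)$ if there is a matrix $Y\succeq0$, indexed by $\{0\}\cup V$, with two properties. Its diagonal and its column $Ye_0$ both equal $(1,x)$. For each $i$, the vectors $Ye_i$ and $Y(e_0-e_i)$ lie in the cone generated by $\{1\}\times P$. The next fact is standard; see Laurent (2003).

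**Lemma 2.2** *Suppose that minimal dependent sets have at most $k$ elements. If $y$ has level $t+k$, then $(y(\{i\}))_{i\in V}\in N_+^t(P)$.*

**Proof:** Let $t=0$, and let $D$ be a minimal dependent set. Modulo the equations $x_i^2=x_i$, the indicator polynomials of the subsets of $D$ equal their own squares. Their pseudo-expectations therefore form a probability distribution, in which $D$ has probability zero. This gives the inequality in (1.1).

For $t>0$, take $Y=(y(S\cup T))_{|S|,|T|\le1}$, and let $L$ be $x_i$ or $1-x_i$. If $\tilde EL>0$, then $F\mapsto\tilde E[LF]/\tilde EL$ is a pseudo-distribution of level $t+k-1$, and induction applies to the corresponding vector $Ye_i$ or $Y(e_0-e_i)$. If $\tilde EL=0$, that vector is zero, since $Y\succeq0$. □

## 3 Conflict graphs

### 3.1 An example

Consider the equation $x+3y=2z+2w$. Let $S$ and $T$ be solution-free, and suppose that $S\cup T$ contains a solution in distinct integers with $x,y\in S$ and $z,w\in T$. Then some integer $g$ is represented as $x+3y$ in $S$ and as $2z+2w$ in $T$. No solution-free set has representations of both kinds. So $S$ and $T$ can be told apart by counting representations of $g$.

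We will construct a moment matrix in which sets with different counts are nearly orthogonal, in a sense that can be checked separately at each $g$. The entries for dependent unions can then be set to zero without losing semidefiniteness.

For $x+y=z+w$, the sets $S$ and $T$ may have the same counts. That is the situation in which the Cauchy–Schwarz inequality gives an upper bound.

### 3.2 Definitions

An *additive form of order $j\ge1$* is a map from $V^j$ to a finitely generated abelian group $A$ of the shape

$$f(s_1,\dots,s_j)=f_1(s_1)+\dots+f_j(s_j).$$

Let $\nu_f(S,g)$ be the number of tuples $s$ of distinct elements of $S$ with $f(s)=g$.

A *statistic* consists of an additive form $f$ and a finite, possibly empty, set $H$ of additive forms of the same order, called *exclusions*. A *flag* $\phi$ is a statistic together with a value $g$. Let $\phi(S)$ count the tuples $s$ of distinct elements of $S$ with $f(s)=g$ and $h(s)\ne0$ for all $h\in H$. We say that $S$ *shows* $\phi$ if $\phi(S)>0$. Every superset of $S$ then shows $\phi$ as well.

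For example, take $A=(\mathbb Z^V)^j$, and let $f_i(s)$ be the unit vector of $s$ in the $i$th block. For each tuple $s$ of distinct elements, this one statistic supplies a flag $[s]$ that is shown exactly by the sets containing all entries of $s$.

A *conflict graph* for $\mathcal I$ is a finite graph whose nodes are flags, with loops allowed, such that:

- **(C1)** No independent set shows both ends of an edge.
- **(C2)** If $S$ and $T$ are independent and $S\cup T$ is dependent, then there is an edge with one end shown by $S$ and the other by $T$.

**Theorem 3.1** *Suppose that all singletons are independent and that $\mathcal I$ has a conflict graph of maximum degree at most $\Delta$. Suppose its flags use at most $\Delta$ statistics, each of order at most $k$ and with at most $\Delta$ exclusions. Then, for every $d\ge1$,*

$$\vartheta_d(\mathcal I)\ge\exp(-Cd^{4k+2})\,|V|,$$

*where $C$ depends only on $k$ and $\Delta$.*

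### 3.3 Two lemmas

The first lemma shows that the counts $\nu_f$ can be recovered from the moments of a genuine random set. Matrices are indexed by sets of size at most $d$. Put

$$G_f(S,T)=\sum_g\nu_f(S,g)\,\nu_f(T,g),\qquad \eta=(4k)^{-2k}(d+1)^{-4k-2}.$$

**Lemma 3.2** *For every additive form $f$ of order $j\le k$, there is a random set $R\subseteq V$ such that $\psi_f(U)=\Pr[U\subseteq R]$ satisfies*

$$\big(\psi_f(S\cup T)\big)\succeq\eta\,G_f .$$

**Proof:** Choose independently a Haar-random character $\chi$ of $A$, uniform points $\zeta_1,\dots,\zeta_j$ of the unit circle, and a uniform number $\theta\in[0,1]$. Define

$$u(s)=\frac12+\frac1{2j}\sum_{i=1}^j\operatorname{Re}\big(\zeta_i\,\chi(f_i(s))\big)\in[0,1].$$

Given these choices, put each $s$ in $R$ independently with probability $1-\theta u(s)$.

Fix real numbers $c_S$ for $|S|\le d$, and let

$$Q(\theta)=\sum_Sc_S\prod_{s\in S}(1-\theta u(s)).$$

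This is the conditional expectation of $\sum_Sc_S1[S\subseteq R]$. By Jensen's inequality,

$$\sum_{S,T}c_Sc_T\,\psi_f(S\cup T)\ge E_{\chi,\zeta}\int_0^1Q(\theta)^2\,d\theta. \tag{3.1}$$

The polynomial $Q$ has degree at most $d$. Expand it in the shifted Legendre polynomials on $[0,1]$. The one of degree $m$ has squared norm $1/(2m+1)$, and its coefficient of $\theta^j$ has absolute value $\binom mj\binom{m+j}j\le(m+1)^{2j}$. By the Cauchy–Schwarz inequality, the coefficient $Q_j$ of $\theta^j$ in $Q$ satisfies

$$Q_j^2\le\sum_{m=0}^d(2m+1)(m+1)^{4j}\int_0^1Q^2\;\le\;(d+1)^{4j+2}\int_0^1Q^2. \tag{3.2}$$

Now

$$(-1)^jQ_j=\sum_Sc_S\sum_{J\subseteq S,\ |J|=j}\ \prod_{s\in J}u(s)$$

is a Laurent polynomial in $\zeta_1,\dots,\zeta_j$. To produce the monomial $\zeta_1\cdots\zeta_j$, each of the $j$ factors $u(s)$ must contribute a different $\zeta_i$. The coefficient of this monomial is therefore

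$$(4j)^{-j}\sum_g\Big(\sum_Sc_S\,\nu_f(S,g)\Big)\chi(g).$$

Bessel's inequality in $\zeta$ and the orthogonality relations in $\chi$ give

$$E\,Q_j^2\ge(4j)^{-2j}\sum_g\Big(\sum_Sc_S\,\nu_f(S,g)\Big)^2 .$$

Combining this with (3.1) and (3.2) proves the lemma. □

The second lemma deals with a single edge of the conflict graph. Let $Z$ be the set of pairs $z=(z_1,z_2)$ of nonnegative integers with $z_1z_2=0$. For $z,z'\in Z$, define

$$\kappa(z,z')=\begin{cases}e^{4\langle z,z'\rangle}&\text{if }z_1z_2'=z_2z_1'=0,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.3** *Every finite principal submatrix of $\kappa$ is positive semidefinite.*

**Proof:** Multiply row and column $z$ by $e^{-2\|z\|^2}$. The diagonal entries become 1, and every other entry becomes either $0$ or $e^{-2\|z-z'\|^2}$. The off-diagonal entries in a row have sum at most

$$\Big(\sum_{m\in\mathbb Z}e^{-2m^2}\Big)^2-1<0.62.$$

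The matrix is thus symmetric and diagonally dominant. □

### 3.4 The construction

**Proof of Theorem 3.1:** For each statistic $(f,H)$ and each $M\subseteq H$, let $f_M$ be the additive form $(f,(h)_{h\in M})$, with values in the product of the groups. Let $\mathcal L$ be the list of all these forms, so that $|\mathcal L|\le\Delta2^\Delta$. If $\phi$ has statistic $(f,H)$ and value $g$, inclusion–exclusion gives

$$\phi(S)=\sum_{M\subseteq H}(-1)^{|M|}\,\nu_{f_M}(S,(g,0)).$$

Applying the Cauchy–Schwarz inequality to this sum, and adding over the nodes $\phi$, we obtain

$$\Big(\sum_\phi\phi(S)\phi(T)\Big)\preceq2^\Delta\sum_{f\in\mathcal L}G_f. \tag{3.33a}$$

Put $\lambda=4\Delta2^\Delta/\eta$ and define

$$y(U)=1[U\in\mathcal I]\cdot\exp\Big(\lambda\sum_{f\in\mathcal L}\big(\psi_f(U)-1\big)\Big).$$

Then $y(\emptyset)=1$, and $y$ vanishes on dependent sets. Each singleton has value at least $e^{-\lambda|\mathcal L|}\ge\exp(-Cd^{4k+2})$. It remains to prove that the moment matrix is positive semidefinite. Its rows for dependent sets are zero, so we consider only independent $S$ and $T$.

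For an edge $e=\phi\phi'$, put $z_e(S)=(\phi(S),\phi'(S))$. By (C1), $z_e(S)\in Z$. Each flag occurs at most $\Delta$ times as an end of an edge. Lemma 3.2 and (3.33a) therefore show that

$$K(S,T)=\lambda\sum_{f\in\mathcal L}\psi_f(S\cup T)-4\sum_e\langle z_e(S),z_e(T)\rangle$$

is positive semidefinite.

By (C1) and (C2), the union $S\cup T$ is dependent exactly when some edge has one end shown by $S$ and the other by $T$. This happens exactly when $\kappa(z_e(S),z_e(T))=0$ for some $e$. Consequently,

$$y(S\cup T)=e^{-\lambda|\mathcal L|}\;e^{K(S,T)}\prod_e\kappa\big(z_e(S),z_e(T)\big).$$

By Lemma 3.3, the right-hand side is an entrywise product of positive semidefinite matrices. □

## 4 Systems of equations

In this section, constants depend only on the list of systems. We pad the coefficient vectors with zeros so that they all lie in the same $\mathbb Z^r$. A *tuple* always has distinct entries, and $v\cdot s$ stands for $\sum_iv_is_i$.

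Every nonempty sublist of a half is a half, since merging the blocks of $v_i$ and $-v_i$ deletes both. Hence

$$\operatorname{rank}(v')\ge\gamma\,|v'|\quad\text{for every sublist $v'$ of a half.} \tag{4.1}$$

**Lemma 4.1** *Let $v,v'$ be nonempty lists such that $(v,-v')$ is a contraction. Let $s,t$ be tuples from a set in $\mathcal S_n$, with $v\cdot s=v'\cdot t$. Then there is a bijection $\sigma$ such that $s_i=t_{\sigma(i)}$ and $v_i=v'_{\sigma(i)}$ for all $i$.*

**Proof:** Give each block of the contraction its value from $s$ or $t$, and give the deleted blocks the value $s_1$. This is a solution, so it is trivial. Each integer is the value of at most one entry of $s$ and at most one entry of $t$. As the vectors $v_i$ and $v'_j$ are nonzero, they must cancel in pairs. □

### 4.1 The upper bound

Choose a half $v$ of length $l$ and rank $\rho$ with $\rho/l=\gamma$. Note that $l\le k/2\le d$. Let $y$ be a pseudo-distribution of level $d$.

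Fix $1\le j\le l$, and let $v'=(v_1,\dots,v_j)$. For $g\in\mathbb Z^r$, define

$$F_g=\sum_{s:\ v'\cdot s=g}x_{s_1}\cdots x_{s_j},$$

where $s$ ranges over $j$-tuples from $[n]$. By Lemma 4.1, two tuples in this sum have an independent union only if they are rearrangements of each other. Hence $\tilde EF_g^2\le j!\,\tilde EF_g$, and Lemma 2.1(ii) gives $\tilde EF_g\le j!$.

The vector $v'\cdot s$ is determined by at most $\rho$ of its coordinates, so it takes $O(n^\rho)$ values. Summing over $g$, we get

$$\sum_{j\text{-tuples }s}y(\{s_1,\dots,s_j\})=O(n^\rho)\qquad(1\le j\le l).$$

Expand $X^l$ and group the terms according to which indices coincide. This gives $\tilde EX^l=O(n^\rho)$. By Lemma 2.1(iii), $\tilde EX=O(n^\gamma)$.

### 4.2 Sets with few representations

We use the following consequence of the Lang–Weil bound. Say that a subset of $\mathbb F_p^m$ has *complexity at most $M$* if $m\le M$ and it is the common zero set of at most $M$ polynomials over $\mathbb F_p$ of degree at most $M$.

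**Lemma 4.2** (Bukh and Conlon 2018) *For every $M$ there is a $B$ such that, for all sufficiently large primes $p$, any two sets $Y,Y'\subseteq\mathbb F_p^m$ of complexity at most $M$ satisfy either $|Y\setminus Y'|\le B$ or $|Y\setminus Y'|\ge p/2$.*

**Lemma 4.3** *There are constants $B,c>0$ with the following property. For every $n$ there is a set $V\subseteq[n]$ with $|V|\ge cn^\gamma$ such that, for every half $v$ and every $g$, at most $B$ tuples $s$ from $V$ satisfy $v\cdot s=g$.*

**Proof:** We may assume that $n$ is large. Write $\gamma=\alpha/\beta$ with positive integers $\alpha\le\beta$, and put $h=\beta r+1$. Let $p$ be a prime large enough that every half has the same rank modulo $p$ as over $\mathbb Q$.

Let $\Phi:\mathbb F_p^\alpha\to\mathbb F_p^{\beta-\alpha}$ have as its coordinates independent, uniformly random polynomials of degree at most $hk$. Let

$$W=\{(t,\Phi(t))\mid t\in\mathbb F_p^\alpha\}\subseteq\mathbb F_p^\beta .$$

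Such polynomials can take arbitrary values at any $hk$ distinct points. Therefore any $m\le hk$ distinct points of $\mathbb F_p^\beta$ all lie in $W$ with probability at most $p^{-(\beta-\alpha)m}$.

Fix a half $v$ and $g\in(\mathbb F_p^\beta)^r$. Let $R$ count the tuples $w$ from $W$ with $v\cdot w=g$, where the $r$ equations are read in $\mathbb F_p^\beta$. We claim that $E R^h=O(1)$.

The number $R^h$ counts sequences of $h$ such tuples. There are $O(1)$ patterns of equalities among their entries. Fix one pattern, and choose the tuples from $\mathbb F_p^\beta$ in order. In a given tuple, let $J$ be the set of positions whose entries have not occurred earlier. By (4.1), the number of choices for these entries is at most

$$p^{\beta(|J|-\operatorname{rank}(v_J))}\le p^{(\beta-\alpha)|J|}.$$

So a pattern with $m$ distinct points has at most $p^{(\beta-\alpha)m}$ realizations. Each lies in $W$ with probability at most $p^{-(\beta-\alpha)m}$, and the claim follows.

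Markov's inequality now gives $\Pr[R\ge p/2]=O(p^{-h})$. There are $O(p^{\beta r})$ pairs $(v,g)$, so for large $p$ some $\Phi$ makes $R<p/2$ for all of them. Each $R$ has the form $|Y\setminus Y'|$, where $Y$ is defined by the equations $v\cdot w=g$ in the parameters $t_i$, and $Y'$ is the union of the diagonals $t_i=t_j$. Both sets have bounded complexity. By Lemma 4.2, $R\le B$ in every case.

Finally, let $L$ be an integer with $\sum_i\|v_i\|_\infty\le L$ for every half. Represent $\mathbb F_p$ by $\{0,\dots,p-1\}$, and let $V$ be the image of $W$ under the injection

$$(\omega_1,\dots,\omega_\beta)\mapsto1+\sum_j\omega_j(Lp)^{j-1}.$$

Suppose $v\cdot s=v\cdot s'$ for tuples from $V$. In each coordinate of the difference, the coefficient of each power of $Lp$ has absolute value less than $Lp$. All these coefficients must vanish, so the corresponding tuples from $W$ have the same value modulo $p$. The bound $B$ therefore holds in $V$.

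By Bertrand's postulate, we can choose $p$ of order $n^{1/\beta}$ with $(Lp)^\beta\le n$. Then $V\subseteq[n]$ and $|V|=p^\alpha\ge cn^\gamma$. □

### 4.3 The lower bound

Restrict $\mathcal S_n$ to the set $V$ of Lemma 4.3. Singletons are independent, because the systems are invariant. For a list $v$, let $(v,g)$ denote the flag with additive form $s\mapsto v\cdot s$, value $g$ and no exclusions. Among the flags shown by $V$, we introduce two kinds of edges.

- **(a)** Join $(v,g)$ to $(v',g)$ if $(v,-v')$ is a contraction and $v'$ is not a rearrangement of $v$.
- **(b)** Join $[s]$ to $[t]$ if $s$ and $t$ are disjoint tuples with $v\cdot s=v\cdot t$ for some half $v$.

Lemma 4.1 gives (C1) for both kinds.

To prove (C2), let $S$ and $T$ be independent, and let $S\cup T$ contain a nontrivial solution. Merging equal variables, we obtain a solution of a nonempty contraction in distinct elements of $S\cup T$. Let $s$ consist of those elements that lie in $S$, and let $t$ consist of the others. Both are nonempty, since $S$ and $T$ are independent. We have $v\cdot s=v'\cdot t=g$ for some contraction $(v,-v')$.

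If $v'$ is not a rearrangement of $v$, then $S$ and $T$ show the two ends of an edge of kind (a). Otherwise we reorder $t$ so that $v'=v$, and they show the two ends of an edge of kind (b).

There are boundedly many statistics, each of order at most $k-1$. The degrees for kind (a) are bounded because there are finitely many contractions. The degrees for kind (b) are bounded by Lemma 4.3. Theorem 3.1 gives

$$\vartheta_d(\mathcal S_n)\ge\exp(-Cd^{4k-2})\,cn^\gamma .$$

This completes the proof of Theorem 1.1. □

## 5 Density theorems over finite fields

### 5.1 Doubling

We use homogeneous coordinates, writing $\bar x=(1,x)$ for $x\in\mathbb F_q^n$. A configuration is then a finite set $Q$ of vectors on which some linear functional is identically 1. Two configurations are equivalent if a linear isomorphism of their spans carries one onto the other. We write $\langle Q\rangle$ for the span.

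Let $Q$ and $Q'$ be subsets of a common configuration, and let $W$ be a linear subspace of $\langle Q\rangle\cap\langle Q'\rangle$. The *amalgam* $Q*_WQ'$ is the union of the images of $Q\times\{0\}$ and $\{0\}\times Q'$ in

$$\big(\langle Q\rangle\oplus\langle Q'\rangle\big)\big/\{(w,-w)\mid w\in W\}.$$

It is again a configuration. A *double* of $Q$ is an amalgam $Q*_WQ$. Two facts follow directly from the definition.

- **(A1)** If $W=\langle Q\rangle\cap\langle Q'\rangle$, then $Q*_WQ'$ is equivalent to $Q\cup Q'$.
- **(A2)** $Q*_WQ'$ is equivalent to a subset of the double of $Q\cup Q'$ over $W$.

For example, doubling a point over $W=0$ gives a pair $\{a,b\}$. Doubling the pair over the span of $a-b$ gives a parallelogram.

### 5.2 The upper bound

Let $y$ be a pseudo-distribution of level $2k$ for $\mathcal A_n$, and let $\delta=q^{-n}\tilde EX$. For a configuration $Q$ with at most $2k$ points, put

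$$\tau(Q)=E_\varphi\,y(\varphi(Q)),$$

where $\varphi:\langle Q\rangle\to\mathbb F_q^n$ is a uniformly random linear map. A single point has $\tau=\delta$. By Lemma 2.1(i), passing to a subset cannot decrease $\tau$.

Let $|Q|\le k$ and let $W$ be a subspace of $\langle Q\rangle$. For a linear map $g:W\to\mathbb F_q^n$, let $F_g$ be the average of $\prod_{a\in Q}x_{\varphi(a)}$ over the maps $\varphi$ that extend $g$. A linear map on the span of $Q*_WQ$ is a pair of maps on $\langle Q\rangle$ that agree on $W$. Hence

$$\tau(Q*_WQ)=E_g\,\tilde EF_g^2\ \ge\ E_g(\tilde EF_g)^2\ \ge\ \tau(Q)^2 .$$

Each member of the finite class $\mathcal D_k$ is reached from a point in a bounded number of steps. So there is a $j=j(q,k)$ such that $\tau(Q)\ge\delta^{2^j}$ for all $Q\in\mathcal D_k$.

Now let $Q\in\mathcal F\cap\mathcal D_k$. If $\varphi$ is injective, then $\varphi(Q)$ is equivalent to $Q$, and $y(\varphi(Q))=0$. The probability that $\varphi$ is not injective is at most $q^{k-n}$. Thus $\delta^{2^j}\le q^{k-n}$, which proves Theorem 1.2(i).

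### 5.3 The lower bound

Suppose that $\mathcal F\cap\mathcal D_k=\emptyset$. Let $\mathcal I$ consist of the subsets of $V=\mathbb F_q^n$ all of whose subsets with at most $k$ points lie in $\mathcal D_k$. Then $\mathcal I\subseteq\mathcal A_n$, and $\mathcal I$ contains all singletons.

Let $1\le j<k$ and $0\le m\le k$. Take a subspace $R\subseteq\mathbb F_q^j$, an $m\times j$ matrix $B$ over $\mathbb F_q$, and a list $g$ of $m$ vectors in $\mathbb F_q^{n+1}$. The flag $(R,B,g)$ counts the $j$-tuples $s$ of distinct points such that

$$\{c\in\mathbb F_q^j\mid c\cdot\bar s=0\}=R\qquad\text{and}\qquad B\bar s=g.$$

This is a flag in the sense of Section 3.2. Its additive form consists of $B\bar s$ and the sums $c\cdot\bar s$ for $c\in R$. Its exclusions are the sums $c\cdot\bar s$ for $c\notin R$. The numbers of statistics and exclusions are bounded in terms of $q$ and $k$.

Suppose that $s$ and $t$ are counted by $(R,B,g)$ and $(R',B',g)$, and have lengths $j$ and $j'$. Their amalgam over $\langle g\rangle$ is the image of the unit vectors in

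$$\big(\mathbb F_q^j/R\oplus\mathbb F_q^{j'}/R'\big)\big/\{(cB,-cB')\mid c\in\mathbb F_q^m\}.$$

So it depends only on the two flags. Among the flags shown by $V$, join $(R,B,g)$ to $(R',B',g)$ if $j+j'\le k$ and this amalgam is not in $\mathcal D_k$. Adjacent flags have the same $g$, so the degrees are bounded.

For (C1), suppose an independent set shows both ends of an edge, through tuples $s$ and $t$. Their union has at most $k$ points, so it lies in $\mathcal D_k$. By (A2), their amalgam lies in $\mathcal D_k$ too, a contradiction.

For (C2), let $S$ and $T$ be independent, and let $U\subseteq S\cup T$ have at most $k$ points with $U\notin\mathcal D_k$. The sets $U\cap S$ and $U\setminus S$ are nonempty. Order them as tuples $s$ and $t$, and let $g$ be a basis of the intersection of their spans. Write $g=B\bar s=B'\bar t$, and let $R,R'$ be the spaces of relations of $\bar s,\bar t$. By (A1), the amalgam is equivalent to $U$. Hence the two flags are adjacent, and they are shown by $S$ and $T$ respectively.

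Theorem 3.1 now gives Theorem 1.2(ii). □

## 6 Graphs of large girth

We start from the following result.

**Theorem 6.1** (Conlon 2019) *For every $k\ge2$ there is an $\ell$ such that, for every $n$, some graph on $n$ vertices has $\Omega(n^{1+1/k})$ edges and at most $\ell$ paths of length $k$ between any two vertices.*

**Proof of Theorem 1.3:** We may assume that $n$ is large. In the graph of Theorem 6.1, repeatedly delete vertices of degree less than $(\ell+2)(k+1)$. This removes $O(n)$ edges. Let $V$ be the set of remaining edges.

In the remaining graph, any two vertices are joined by at most $\ell$ paths of each length $j\le k$. Indeed, suppose there were $\ell+1$ paths of length $j<k$ from $a$ to $b$. By the degree condition, we could continue from $b$ along a path of length $k-j$ that avoids their other vertices. This would give $\ell+1$ paths of length $k$ with the same ends.

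For an edge $e$, let $\partial e\in\mathbb F_2^n$ be the incidence vector of its ends. Let $(j,g)$ be the flag that counts $j$-tuples of distinct edges with $\partial e_1+\dots+\partial e_j=g$. We introduce two kinds of edges in the conflict graph.

- **(a)** Join $(j,g)$ to $(j',g)$ if $j\ne j'$ and $j+j'\le2k$.
- **(b)** Join $[s]$ to $[t]$ if $s$ and $t$ are disjoint tuples of the same length $j\le k$ that together form a cycle.

Condition (C1) is clear for kind (b). For kind (a), take two edge sets of sizes $j\ne j'$ with the same sum $g$. Their symmetric difference is nonempty, has all degrees even, and has at most $2k$ edges. It therefore contains a cycle of length at most $2k$.

For (C2), take a cycle of length at most $2k$ in $S\cup T$, and split it into the edges in $S$ and the rest. The two parts are nonempty and have the same sum. They give an edge of kind (a) if their sizes differ, and of kind (b) otherwise.

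Each flag $(j,g)$ has degree at most $2k$. If $[s]$ is adjacent to $[t]$, then the edges of $t$ form at most $k$ paths, each of length at most $k$, whose ends are among the at most $2k$ vertices of $s$. There are boundedly many such $t$. All statistics have order at most $2k-1$. Since $|V|=\Omega(n^{1+1/k})$, Theorem 3.1 completes the proof. □

## 7 Open questions

The factor lost in Theorem 3.1 must depend on $d$. For progressions, level $d$ is exact on intervals of length $d$, so by Szemerédi's theorem the density it allows tends to zero as $d$ grows. We do not know the rate.

**Question 7.1** *For three-term progressions and large $n$, does a level polynomial in $\log(1/\delta)$ prove the bound $\delta n$?*

The proof of Theorem 1.2 uses the fact that there are finitely many configurations of a given size over $\mathbb F_q$. This fails over $\mathbb Q$.

**Question 7.2** *Does doubling also characterize the fixed-level density theorems in $[n]$ when only solutions with distinct entries are forbidden?*

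In case (i) of Theorem 1.2 we obtain a power saving, but not its exact size.

**Question 7.3** *For every finite family of configurations, does the exponent of $\vartheta_d(\mathcal A_n)$ stop changing after finitely many levels, as it does in Theorem 1.1?*
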